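# A short proof of consistency for depth-based nearest-neighbor classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paindaveine and Van Bever built nearest-neighbor classifiers from the depth of a symmetrized sample and established their Bayes consistency for class densities that are continuous almost everywhere. We give a short direct proof. One comparison of depths on a fixed sphere confines the neighbors of a point to a ball on which the Bayes decision is constant, and Chebyshev's inequality settles the vote. No property of depth regions and no regression estimate is needed. Like the original proof, ours applies the assumed convergence of sample depth to the symmetrized sample. We show by an example that the assumption must be read in this way, since the theorem fails if convergence is required for i.i.d. samples only.

*Keywords:* Bayes consistency; classification; nearest neighbors; statistical depth; symmetrization.

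## 1. Introduction

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\{0,1\}$, where the label $Y$ is to be predicted from $X$. Write $\pi_j=\mathbb P[Y=j]$, and assume that $X$ has density $f_j$ given $Y=j$. The law $P$ of $X$ then has density $f=\pi_0f_0+\pi_1f_1$. The smallest error probability is attained by

$$
m_{\rm Bayes}(x)=\mathbb I[\eta(x)>1/2],\qquad \eta(x)=\mathbb P[Y=1\mid X=x],
$$

where we take $\eta=\pi_1f_1/f$ on $\{f>0\}$. A classifier trained on independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$ is *consistent* if its error probability, given the training sample, tends in probability to that of $m_{\rm Bayes}$.

Euclidean $k$-nearest-neighbor ($k$NN) rules are consistent for every distribution (Stone [12]), but they are not affine-invariant. Depth functions provide affine-invariant rules, such as those of Ghosh and Chaudhuri [6] and Li, Cuesta-Albertos and Liu [8], whose Bayes consistency rests on assumptions such as ellipticity. Paindaveine and Van Bever [9] combined the two approaches. They reflect the sample through the point to be classified and let the deepest observations vote. Their Theorem 3.1 gives consistency as soon as $f_0$ and $f_1$ are continuous almost everywhere.

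The proof in [9], the only one we know of, has four stages. It first describes the population depth regions through their radial functions, using continuity and uniform convergence of these functions. It transfers this description to sample regions by the contour convergence theorem of Zuo and Serfling [14]. Following Biau *et al.* [1], it then shows by a bias–variance decomposition that an estimate of $\eta$ converges in mean square. A plug-in inequality completes the argument.

We replace the first two stages with a single chain of inequalities, (A.1) below, and the last two with a direct bound on the probability of a wrong vote. The ingredients have precedents. An inner and an outer ball are used in [1] and [9]. Controlling a random function outside a ball through its values on the boundary is a familiar device for convex criteria; see Lemma 2 of Hjort and Pollard [7]. Comparing the vote directly with the Bayes decision is how Chaudhuri and Dasgupta [2], among others, treat metric $k$NN rules. Our observation is that these devices, applied to the depth function itself, prove the whole theorem.

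Section 2 sets out the assumptions on the depth and defines the neighbors. Section 3 states the theorem and explains how its convergence assumption has to be read. Section 4 records two by-products. All proofs are in the Appendix, starting with that of the theorem, which uses no other result of this paper.

## 2. Depth-based neighbors

### 2.1. Depth functions

A depth function assigns to each probability measure $Q$ on $\mathbb R^d$ a bounded map $D(\cdot,Q):\mathbb R^d\to[0,\infty)$, whose large values indicate central points. We call $Q$ *symmetric about* $\theta$ if it is invariant under $z\mapsto2\theta-z$. Of the four axioms of Zuo and Serfling [13], we need neither affine invariance (P1) nor decay to zero at infinity (P4). We use the other two, labelled as in [9].

- **(P2)** If $Q$ is symmetric about $\theta$, then $\theta$ maximizes $D(\cdot,Q)$.
- **(P3)** If $\theta$ maximizes $D(\cdot,Q)$, then $D(\cdot,Q)$ is nonincreasing along every ray issued from $\theta$.

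The classical examples are the halfspace, simplicial and Mahalanobis depths,

$$
\begin{aligned}
D_H(z,Q)&=\inf_{u\ne0}Q[\{y:u'y\ge u'z\}],\\
D_S(z,Q)&=Q^{\otimes(d+1)}[\{(y_0,\dots,y_d):z\in\operatorname{conv}(y_0,\dots,y_d)\}],\\
D_M(z,Q)&=\bigl(1+(z-\mu(Q))'\Sigma(Q)^{-1}(z-\mu(Q))\bigr)^{-1},
\end{aligned}
$$

where $\mu$ and $\Sigma$ are location and scatter functionals.

### 2.2. Symmetrization and neighbors

For $x\in\mathbb R^d$, put

$$
P_x^{(n)}=\frac1{2n}\sum_{i=1}^n\bigl(\delta_{X_i}+\delta_{2x-X_i}\bigr),
$$

and let $P_x$ be the law with density $z\mapsto\frac12\bigl(f(z)+f(2x-z)\bigr)$. Both measures are symmetric about $x$.

Given $k\le n$, call $X_i$ a *neighbor* of $x$ if fewer than $k$ of the observations $X_j$ satisfy

$$
D(X_j,P_x^{(n)})>D(X_i,P_x^{(n)}).
$$

The neighbors are thus the observations in the smallest upper level set of $D(\cdot,P_x^{(n)})$ that holds at least $k$ of them, which is the definition in [9]. There are at least $k$ neighbors, and possibly more if depths are tied. They are determined by $x$ and $X_1,\dots,X_n$. As in [9], this dependence is understood to be measurable.

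## 3. Depth-based $k$NN classifiers

### 3.1. Definition

Let $I_n(x)$ be the set of indices of the neighbors of $x$ when $k=k_n$. The classifier of [9] is the majority vote

$$
\hat m_D^{(n)}(x)=\mathbb I[V_n(x)>0],\qquad V_n(x)=\sum_{i\in I_n(x)}(2Y_i-1).
$$

With $\mathcal D_n$ the sigma-algebra generated by the training sample, we write

$$
L_n=\mathbb P[\hat m_D^{(n)}(X)\ne Y\mid\mathcal D_n],\qquad L_{\rm opt}=\mathbb P[m_{\rm Bayes}(X)\ne Y].
$$

### 3.2. Consistency results

Three more assumptions are made in [9]. The first two concern any $Q$ that is symmetric about $\theta$ and has a density positive at $\theta$.

- **(Q1)** The map $D(\cdot,Q)$ is continuous on some neighborhood of $\theta$.
- **(Q2)** $D(z,Q)<D(\theta,Q)$ for every $z\neq\theta$.

The third asks that sample depth converge uniformly on bounded sets. We state it for the sample on which the classifier computes depth.

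- **(Q3s)** For every $x$ and every bounded Borel set $B$, almost surely
$$\sup_{z\in B}\bigl|D(z,P_x^{(n)})-D(z,P_x)\bigr|\to0.$$

**Theorem 3.1** (Paindaveine and Van Bever [9]). *Suppose that $D$ satisfies (P2), (P3), (Q1), (Q2) and (Q3s), and that $f_0$ and $f_1$ are continuous Lebesgue-almost everywhere. If $k_n\to\infty$ and $k_n/n\to0$, then $L_n\to L_{\rm opt}$ in $L^1$, hence in probability.*

The third assumption is printed in [9] in the following form, where $Q^{(n)}$ is the empirical measure of $n$ i.i.d. observations from $Q$.

- **(Q3)** For every $Q$ and every bounded Borel set $B$, almost surely
$$\sup_{z\in B}\bigl|D(z,Q^{(n)})-D(z,Q)\bigr|\to0.$$

The proof in [9], however, uses (Q3s). Its Lemma A.2 applies Theorem 4.1 of [14] to the depth regions of the *symmetrized* sample, and that theorem requires uniform convergence of the corresponding sample depth on bounded sets. The $2n$ points of this sample are not independent, so the wording of (Q3) does not cover them. No proof can get around this.

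**Proposition 3.2.** *There is a depth function on $\mathbb R^2$ that satisfies (P1)–(P4), (Q1), (Q2) and the literal (Q3), and for which $L_n=1/2$ almost surely whenever $\pi_0=\pi_1=1/2$, whatever $f_0$, $f_1$ and $k_n\le n$.*

If $f_0$ and $f_1$ are uniform on disjoint discs, then $L_{\rm opt}=0$, so this classifier is inconsistent. Theorem 3.1 is therefore the result of [9] under the reading that its own proof requires. Theorem A.1 checks (Q3s) for the three depths treated in Theorem A.1 of [9].

## 4. Final comments

Our proof counts a tied vote, $V_n(x)=0$, as a disagreement with the Bayes rule. Consistency therefore holds however such ties are resolved. This covers the rule used in the numerical work of [9], which consults further neighbors.

If the convergence in (Q3s) is uniform over all of $\mathbb R^d$, then (P2) and (P3) are needed only for the absolutely continuous measures $P_x$. Indeed, one may first obtain (A.1) with the population depth $g$ in place of $g_n$, and then transfer the strict inequality between its outer terms to $g_n$. This is useful for simplicial depth, which can violate (P2) and (P3) at discrete measures [13].

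## Appendix: Proofs

**Proof of Theorem 3.1.** For $P$-almost every $x$, we have $f(x)>0$ and both $f_0$ and $f_1$ are continuous at $x$, so that $\eta$ is continuous at $x$ too. Fix such an $x$ with $\eta(x)\ne1/2$, and write $\eta(x)-1/2=s\varepsilon$ with $s=\pm1$ and $\varepsilon>0$. Put

$$
g=D(\cdot,P_x),\qquad g_n=D(\cdot,P_x^{(n)}).
$$

The density of $P_x$ equals $f(x)>0$ at $x$, so (Q1) and (Q2) apply to $g$. Choose a closed ball $B$ centered at $x$ on which $g$ is continuous and $s(2\eta-1)\ge\varepsilon$.

*The neighbors lie in $B$.* By (Q2) and compactness, $\max_{\partial B}g<g(x)$. Hence $\min_Ug>\max_{\partial B}g$ for some smaller closed ball $U$ centered at $x$. Almost surely, for all large $n$,

$$
\inf_U g_n\;>\;\sup_{\partial B}g_n\;\ge\;\sup_{\mathbb R^d\setminus B}g_n. \tag{A.1}
$$

The first inequality follows from (Q3s). The second holds because $P_x^{(n)}$ is symmetric about $x$, so that, by (P2) and (P3), $g_n$ is nonincreasing along rays from $x$.

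Since $f$ is positive and continuous at $x$, we have $P[U]>0$. As $k_n/n\to0$, the strong law of large numbers puts at least $k_n$ observations in $U$ for all large $n$, almost surely. By (A.1), these are strictly deeper than every point outside $B$, so no such point is a neighbor. The event $E_n$ that all neighbors of $x$ lie in $B$ therefore satisfies $\mathbb P[E_n]\to1$.

*The vote agrees with the Bayes rule.* Condition on $X_1,\dots,X_n$, which determine $E_n$ and $I_n(x)$. On $E_n$, the variable $sV_n(x)$ is a sum of $K\ge k_n$ independent signs $s(2Y_i-1)$, with means $s(2\eta(X_i)-1)\ge\varepsilon$. Its mean is thus at least $K\varepsilon$ and its variance at most $K$. Disagreement with the Bayes rule requires $sV_n(x)\le0$, so Chebyshev's inequality gives

$$
\mathbb P\bigl[\hat m_D^{(n)}(x)\ne m_{\rm Bayes}(x)\bigr]\le\mathbb P[E_n^c]+\frac1{k_n\varepsilon^2}\longrightarrow0. \tag{A.2}
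$$

*Integration over $x$.* The two possible decisions at a point $x$ have error probabilities $\eta(x)$ and $1-\eta(x)$, and the Bayes rule takes the smaller. Hence $L_n\ge L_{\rm opt}$ and, by Fubini's theorem,

$$
\mathbb E|L_n-L_{\rm opt}|=\int|2\eta(x)-1|\;\mathbb P\bigl[\hat m_D^{(n)}(x)\ne m_{\rm Bayes}(x)\bigr]\,dP(x).
$$

The integrand is at most $1$. It vanishes where $\eta=1/2$, and by (A.2) it tends to zero at $P$-almost every other point. Dominated convergence completes the proof. $\square$

The rest of this appendix concerns only the reading of the convergence assumption.

**Proof of Proposition 3.2.** We use the following standard facts about halfspace depth. It satisfies (P1)–(P4) [13]. It is quasi-concave in $z$, and continuous in $z$ when $Q$ has a density [11]. For every $Q$, $\sup_z|D_H(z,Q^{(n)})-D_H(z,Q)|\to0$ almost surely [4].

It also satisfies (Q2) in the plane. To see this, take $\theta=0$ and $z\ne0$. The open strips $\{y:0<u'y<u'z\}$, $u\in\mathbb Q^2$, cover the complement of the line $\mathbb Rz$, so one of them has positive $Q$-measure. For that $u$,

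$$
D_H(z,Q)\le Q[u'y\ge u'z]<Q[u'y>0]=\tfrac12=D_H(0,Q).
$$

If the support of $Q$ is a finite centrally symmetric set, put $t(Q)=\min(1,Na^2)$, where $N$ is the number of support points and $a$ is the largest mass of an atom. Otherwise put $t(Q)=1$. Define

$$
D(z,Q)=\min\{D_H(z,Q),\,t(Q)\}.
$$

Since $t$ is affine-invariant, $D$ inherits (P1), (P2) and (P4). It is quasi-concave, which gives (P3). It equals $D_H$ when $Q$ has a density, which gives (Q1) and (Q2). For (Q3), it suffices to show that $t(Q^{(n)})\to t(Q)$ almost surely. There are three cases.

1. *$Q$ has finite support.* Then $Q^{(n)}$ eventually has the same support, and the masses converge.
2. *$Q$ has infinite support and an atom.* Then the number of support points of $Q^{(n)}$ tends to infinity, while its largest mass stays bounded away from zero. So $t(Q^{(n)})=1=t(Q)$ eventually.
3. *$Q$ has no atom.* Then the observations $Z_1,\dots,Z_n$ are almost surely distinct. If they form a symmetric set, its center is their mean $\bar Z$, so $Z_1+Z_j=2\bar Z$ for some $j$. For $n\ge3$, this equation determines an observation $Z_\ell$, $\ell\notin\{1,j\}$, from the others, and so has probability zero. Thus $t(Q^{(n)})=1=t(Q)$ almost surely for all $n\ge3$.

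Now fix $x$. Almost surely, the $2n$ points $X_i$ and $2x-X_i$ are distinct, so $t(P_x^{(n)})=1/(2n)$. Since $D_H(X_i,P_x^{(n)})\ge1/(2n)$, all observations have the same $D$-depth, and all of them are neighbors of $x$. It follows that $\hat m_D^{(n)}(X)$ is almost surely the majority label of the whole training sample. This label is $\mathcal D_n$-measurable, while $Y$ is a fair coin independent of $\mathcal D_n$. Hence $L_n=1/2$ almost surely. $\square$

**Theorem A.1.** *Let $P$ have a density. Then (Q3s) holds, uniformly over $\mathbb R^d$, for (i) halfspace depth and (ii) simplicial depth. (iii) It holds for Mahalanobis depth if, for each $x$, $\mu(P_x^{(n)})\to\mu(P_x)$ and $\Sigma(P_x^{(n)})\to\Sigma(P_x)$ almost surely, with $\Sigma(P_x)$ positive definite. The mean and covariance meet this condition when $\mathbb E\|X\|^2<\infty$.*

**Proof.** Ranga Rao [10] showed that weak convergence to an absolutely continuous law on $\mathbb R^d$ implies uniform convergence over convex Borel sets. Almost surely, the empirical measure of $X_1,\dots,X_n$ converges weakly to $P$, and then $P_x^{(n)}$ converges weakly to $P_x$. Therefore

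$$
\Delta_n=\sup_{C\text{ closed convex}}\bigl|P_x^{(n)}[C]-P_x[C]\bigr|\to0\quad\text{almost surely}.
$$

(i) The two halfspace depths differ by at most $\Delta_n$ at every point.

(ii) For fixed $z,y_1,\dots,y_d$, the set $\{y_0:z\in\operatorname{conv}(y_0,\dots,y_d)\}$ is either $\mathbb R^d$ or the closed convex cone $\{z+\sum_ic_i(z-y_i):c_i\ge0\}$. Replacing the $d+1$ factors of the product measure one at a time shows that the two simplicial depths differ by at most $(d+1)\Delta_n$. This type of bound goes back to Dümbgen [5].

(iii) The first claim follows from the joint continuity of $D_M$ in $z$, $\mu$ and positive definite $\Sigma$. For the second, both $P_x^{(n)}$ and $P_x$ have mean $x$. The covariance $n^{-1}\sum_i(X_i-x)(X_i-x)'$ of $P_x^{(n)}$ converges almost surely to that of $P_x$, which is positive definite because $P_x$ has a density. $\square$

The excess-risk identity used at the end of the proof of Theorem 3.1 is classical; see Theorem 2.2 in [3].

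## References

[1] Biau, G., Devroye, L., Dujmović, V. and Krzyżak, A. (2012). An affine invariant $k$-nearest neighbor regression estimate. *J. Multivariate Anal.* **112** 24–34. arXiv:1201.0586.

[2] Chaudhuri, K. and Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. *Advances in Neural Information Processing Systems* **27**. arXiv:1407.0067.

[3] Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* New York: Springer.

[4] Donoho, D.L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* **20** 1803–1827.

[5] Dümbgen, L. (1992). Limit theorems for the simplicial depth. *Statist. Probab. Lett.* **14** 119–128.

[6] Ghosh, A.K. and Chaudhuri, P. (2005). On maximum depth and related classifiers. *Scand. J. Statist.* **32** 327–350.

[7] Hjort, N.L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report. arXiv:1107.3806.

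[8] Li, J., Cuesta-Albertos, J.A. and Liu, R.Y. (2012). DD-classifier: Nonparametric classification procedure based on DD-plot. *J. Amer. Statist. Assoc.* **107** 737–753.

[9] Paindaveine, D. and Van Bever, G. (2015). Nonparametrically consistent depth-based classifiers. *Bernoulli* **21** 62–82. arXiv:1204.2996.

[10] Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* **33** 659–680.

[11] Rousseeuw, P.J. and Ruts, I. (1999). The depth function of a population distribution. *Metrika* **49** 213–244.

[12] Stone, C.J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–645.

[13] Zuo, Y. and Serfling, R. (2000). General notions of statistical depth function. *Ann. Statist.* **28** 461–482.

[14] Zuo, Y. and Serfling, R. (2000). Structural properties and convergence results for contours of sample statistical depth functions. *Ann. Statist.* **28** 483–499.
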